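# Attainable rates for scale mixtures of a Gaussian prior in the white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Gaussian prior of regularity $\alpha$ can be rescaled to recover a signal of any given regularity $\beta<1+2\alpha$ at the minimax rate, but the usual Bayesian ways of learning the scale succeed only for $\beta<\alpha+1/2$. We ask whether another hyperprior can close this gap, and determine the optimal contraction rates over all hyperpriors and all deterministic penalties on the marginal likelihood, with arbitrary dependence on the sample size. At most one regularity $\beta^*>\alpha+1/2$ can be recovered optimally. The maximal sets of adaptation are $(0,(1+2\alpha)/(4\beta^*-4\alpha)]\cup\{\beta^*\}$, for $\alpha+1/2\le\beta^*<1+2\alpha$, and each is attained by an explicit hyperprior. Hyperpriors that do not depend on the sample size cannot improve on the inverse Gamma distribution. A fractional marginal likelihood does close the gap, if and only if its fraction is below an explicit critical value.

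**AMS subject classifications:** Primary 62G05; secondary 62G20, 62C10.

**Keywords and phrases:** Adaptation, hierarchical Bayes, saturation, rate of contraction, fractional Bayes factor.

## 1. Introduction

The scale of a Gaussian prior plays the role of a bandwidth, and in practice it is learned from the data. One either maximizes its marginal likelihood or equips it with a hyperprior. Szabó, van der Vaart and van Zanten [8] analysed both methods in the white noise model, for a prior of regularity $\alpha$ and a truth of regularity $\beta$, and discovered a gap. An oracle who knows $\beta$ can choose a scale that gives the minimax rate whenever $\beta<1+2\alpha$ (see [2]). The maximum marginal likelihood estimator and the inverse Gamma hyperprior achieve this only for $\beta<\alpha+1/2$. A related phenomenon for smoothing splines goes back to [11].

The same cut-off has since appeared in regression [7] and, for a hyperprior that depends on the sample size, in diffusion models [10]. The most general result is that of Rousseau and Szabó [6]: hierarchical Bayes has the same rate as empirical Bayes, provided the hyperprior gives enough mass to the values favoured by the marginal likelihood. Such a condition ensures that the hyperprior does not overrule the likelihood. A hyperprior that closes the gap would have to overrule it, so these results do not say whether one exists. Arbitrary hyperpriors are considered in [9, Theorem 2.2], but for the parameter $\alpha$ and in connection with credible sets.

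There are reasons to hope that one does exist. Every single $\beta$ in the gap can be handled by a point mass that depends on the sample size. The right scale can also be learned from the data, for instance by unbiased risk estimation [7].

We show that no hyperprior closes the gap, and we determine how far one can go. Among signals in the reproducing kernel Hilbert space of the prior, the posterior of the scale is ordered by the norm of the signal, whatever its smoothness and whatever the hyperprior. It follows that, as far as rates are concerned, every sequence of hyperpriors is matched or improved by a member of an explicit family with one tuning parameter. This family can be optimal at one regularity above $\alpha+1/2$. The unavoidable price is the loss of an interval of regularities *below* $\alpha+1/2$, so that the maximal sets of adaptation that reach into the gap are disconnected.

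Two further results complete the picture. Among hyperpriors that do not depend on the sample size, the rates found in [8] are the best possible, including the logarithmic factor at the cut-off. On the other hand, O'Hagan's fractional marginal likelihood [5] matches the oracle at every signal, provided the fraction is below a critical value.

Section 2 states the results and Section 3 gives an example. The proofs are in Sections 4–8.

The notation $a\lesssim b$ means that $a/b$ is bounded above by a constant that does not depend on $n$ or on the scale, and $a\asymp b$ means $a\lesssim b\lesssim a$.

## 2. Main results

### 2.1. Setup

For $n\ge2$ and an unknown $\theta\in\ell^2$ we observe
$$X_k=\theta_k+n^{-1/2}Z_k,\qquad k=1,2,\ldots,$$
where the $Z_k$ are independent and standard normal. Fix $\alpha>0$, put $p=1+2\alpha$, and consider the priors $\Pi_\tau=\bigotimes_kN(0,\tau^2k^{-p})$, for $\tau\ge0$. Following [8] we parametrize the scale by $\nu=(n\tau^2)^{1/p}$. With $w_k=w_k(\nu)=\nu^p/(k^p+\nu^p)$, the posterior given $\nu$ and the marginal log-likelihood are
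$$\Pi_\nu(\cdot\mid X)=\bigotimes_kN\Big(w_kX_k,\frac{w_k}n\Big),\qquad 
\ell_n(\nu)=\frac12\sum_k\Big(nw_kX_k^2-\log\big(1+(\nu/k)^p\big)\Big).$$

A *likelihood-based method* specifies for every $n$ a distribution $\pi_n(\cdot\mid X)$ for $\nu$, in one of two ways.

**(H)** Hierarchical Bayes: $\pi_n(d\nu\mid X)\propto e^{\ell_n(\nu)}\lambda_n(d\nu)$, for an arbitrary probability measure $\lambda_n$ on $[0,\infty)$.

**(E)** Penalized empirical Bayes: $\pi_n(\cdot\mid X)$ is the point mass at a measurable maximizer of $\ell_n+\psi_n$. Here $\psi_n:[0,\infty)\to[-\infty,\infty)$ is any deterministic function for which a finite maximum is almost surely attained.

The resulting posterior is $\Pi_n(\cdot\mid X)=\int\Pi_\nu(\cdot\mid X)\,\pi_n(d\nu\mid X)$. We write $\hat\nu_n$ for a draw from $\pi_n(\cdot\mid X)$, and $P_\theta$ for the joint law of $(X,\hat\nu_n)$.

A sequence $\varepsilon_n$ is a *rate at* $\theta$ if $E_\theta\Pi_n(\vartheta:\|\vartheta-\theta\|>M_n\varepsilon_n\mid X)\to0$ for every $M_n\to\infty$. It is a *rate on* a set if it is a rate at each element. The method is *consistent* at $\theta$ if it has a rate at $\theta$ that tends to zero. By Markov's inequality the square root of the *posterior risk*
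$$R_n(\theta)=E_\theta\int\|\vartheta-\theta\|^2\,\Pi_n(d\vartheta\mid X)$$
is always a rate.

We use the two types of signal considered in [8]:
$$\Theta_\beta=\Big\{\theta:\sup_kk^{1+2\beta}\theta_k^2<\infty\Big\},\qquad
\Theta_\beta^{\rm reg}=\Big\{\theta\in\Theta_\beta:\inf_kk^{1+2\beta}\theta_k^2>0\Big\}.$$
The first set is a union of hyperrectangles, over which the minimax rate is $n^{-\beta/(1+2\beta)}$. The reproducing kernel Hilbert space $H$ of the prior has square norm $\|\theta\|_H^2=\sum_kk^p\theta_k^2$. It contains $\Theta_\beta$ if and only if $\beta>p/2=\alpha+1/2$.

Throughout we put
$$\bar N=n^{1/(1+p)},\qquad \kappa=\int_0^\infty\log(1+x^{-p})\,dx=\frac{\pi}{\sin(\pi/p)}.$$

### 2.2. Main results

The first theorem describes the behaviour of the scale.

**Theorem 2.1.** *Let $\theta,\theta'\in H$ with $\|\theta'\|_H<\|\theta\|_H$. Every likelihood-based method that is consistent at $\theta$ satisfies*
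$$\sup_{t\ge0}\Big(P_{\theta'}(\hat\nu_n>t)-P_\theta(\hat\nu_n>t)\Big)\to0 .$$

Thus a rough signal of small norm is smoothed at least as much as a very smooth signal of larger norm. An oracle would do the opposite.

To state the consequences for rates, define for $1\le N\le\bar N$
$$\rho_n(\beta,N)=n^{-\frac{2\beta}{1+2\beta}}+\frac Nn+g_\beta(N),\qquad
g_\beta(N)=\begin{cases}N^{-p},&\beta\le p/2,\\ N^{-2\beta},&p/2<\beta<p,\\ N^{-2p}\log(eN),&\beta=p,\\ N^{-2p},&\beta>p.\end{cases}$$
For $\nu$ in the grid $\mathcal G=\{N,2N,4N,\ldots\}$ let
$$a(\nu)=\frac n{\nu^p}\sqrt{1+\log_2(\nu/N)}+\frac{\bar N^2\log n}{\nu},\qquad \psi_n(\nu)=a(\nu)-4\kappa\nu,\qquad \lambda_n(\{\nu\})\propto e^{\psi_n(\nu)}.\tag{2.1}$$
Outside $\mathcal G$ we set $\psi_n=-\infty$, and $\lambda_n$ has no mass there. The following theorem is the main result.

**Theorem 2.2.** *(i) For every likelihood-based method there is a sequence $N_n\in[1,\bar N]$ such that, for every $\beta>0$ and every rate $\varepsilon_n$ on $\Theta_\beta$,*
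$$\liminf_{n\to\infty}\frac{\varepsilon_n^2}{\rho_n(\beta,N_n)}>0 .$$
*(ii) Conversely, for every $n\ge 2$ and $N\in[1,\bar N]$, both methods defined by (2.1) satisfy*
$$R_n(\theta)\le K\rho_n(\beta,N)$$
*for all $\beta,C>0$ and all $\theta$ with $\theta_k^2\le C^2k^{-1-2\beta}$. The constant $K$ depends only on $\alpha,\beta$ and $C$.*

The lower bound assumes only pointwise contraction, while the upper bound is uniform. In both parts a single $N$ serves for all $\beta$.

For $\beta\ge p/2$ the quantity $\rho_n(\beta,N)$ is the square rate of the deterministic choice $\nu=N$. In this range, therefore, *no hyperprior does better than a point mass*.

For $\beta<p/2$ adaptation is possible, but only down to the level $N^{-p}$. In particular, a method that is minimax for all $\beta<p/2$ must have $N_n=\bar Nn^{-o(1)}$. For every $\beta>p/2$ its rate is then at least $n^{-p/(2+2p)-o(1)}$, which has the suboptimal exponent found in [8].

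For a given method let $\mathcal A$ be the set of $\beta>0$ for which $n^{-\beta/(1+2\beta)}$ is a rate on $\Theta_\beta$. Define $\mathcal A^{\rm reg}\supset\mathcal A$ in the same way with $\Theta_\beta^{\rm reg}$.

**Theorem 2.3.** *For every likelihood-based method there is $\beta^*\in[\alpha+1/2,1+2\alpha)$ such that*
$$\mathcal A\subset\Big(0,\frac{1+2\alpha}{4(\beta^*-\alpha)}\Big]\cup\{\beta^*\},\qquad 
\mathcal A^{\rm reg}\subset\Big(0,\alpha+\frac12\Big]\cup\{\beta^*\}.$$
*For every such $\beta^*$ the methods (2.1) with $N=n^{1/(1+2\beta^*)}$ give equality in both inclusions.*

The restriction to one point above $\alpha+1/2$ is thus present even for signals whose coefficients decay at an exact polynomial order. The loss of an interval below $\alpha+1/2$ is caused only by irregular signals.

### 2.3. Hyperpriors that do not depend on $n$

The choice $\beta^*=\alpha+1/2$ removes the logarithmic factor that the inverse Gamma hyperprior incurs at the cut-off. Even this small gain requires dependence on $n$.

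**Theorem 2.4.** *Let $\theta\in\ell^2\setminus\{0\}$ and $\varepsilon_n=n^{-p/(2+2p)}$. There is $m>0$ such that, for every fixed probability measure $\lambda$ on $[0,\infty)$, the prior $\Pi=\int\Pi_\tau\,d\lambda(\tau)$ satisfies*
$$\liminf_{n\to\infty}E_\theta\Pi\big(\vartheta:\|\vartheta-\theta\|\le m\varepsilon_n\mid X\big)=0 .$$
*If $\theta\in\Theta^{\rm reg}_{p/2}$, then this is also true for $\varepsilon_n=n^{-p/(2+2p)}(\log n)^{1/(2+2p)}$.*

These are the rates obtained for the inverse Gamma hyperprior in [8, Theorems 2.2 and 2.3], for $\beta>p/2$ and $\beta=p/2$ respectively.

### 2.4. Fractional marginal likelihood

By Theorem 2.3, a correction to $\ell_n$ that closes the gap must depend on the data. A classical correction of this kind is the fractional Bayes factor [5]; see [4] for a related proposal for learning hyperparameters. For $0<b<1$, and $L_n(\vartheta)$ the likelihood ratio of $\vartheta$ relative to $0$, put
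$$f_n(\nu)=\ell_n(\nu)-\log\int L_n(\vartheta)^b\,d\Pi_\tau(\vartheta).$$
Let $b_\alpha$ be the unique solution in $(0,1)$ of
$$p(1-b^{1/p})=1-b^{1+1/p}.$$

**Theorem 2.5.** *If $b<b_\alpha$, then $f_n$ almost surely attains its maximum on $[0,\infty)$. For any measurable maximizer $\hat\nu_n$ the posterior $\Pi_{\hat\nu_n}(\cdot\mid X)$ satisfies, for all $n$ and all $\theta\in\ell^2$,*
$$R_n(\theta)\le K\Big(\inf_{\nu\ge0}E_\theta\int\|\vartheta-\theta\|^2\,\Pi_\nu(d\vartheta\mid X)+\frac1n\Big),$$
*where $K$ depends only on $\alpha$ and $b$. If $b\ge b_\alpha$, then $\sup_\nu f_n(\nu)=\infty$ almost surely, for all $n$ and $\theta$.*

For $b<b_\alpha$ the method is therefore minimax for every $\beta<1+2\alpha$. Oracle inequalities are well known for unbiased risk estimation [3, 7], and our proof uses the ordering of the smoothers as in [3]. The new points are that the fractional marginal likelihood shares this property, and the sharp threshold.

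## 3. An illustration

Take $\alpha=1/2$, the regularity of Brownian motion. The table gives the exponent $r$ of the square rate $n^{-r}$ on $\Theta_\beta$ for three of the hyperpriors (2.1). Minimax entries are in bold. By Theorem 2.2 no likelihood-based method can improve an entry in one of the last three rows without worsening another entry in that row.

| $\beta$ | 1/4 | 1/2 | 3/4 | 1 | 5/4 | 3/2 | 7/4 |
|---|---|---|---|---|---|---|---|
| oracle scale | **1/3** | **1/2** | **3/5** | **2/3** | **5/7** | **3/4** | **7/9** |
| $\beta^*=1$ | **1/3** | **1/2** | **3/5** | **2/3** | 2/3 | 2/3 | 2/3 |
| $\beta^*=5/4$ | **1/3** | **1/2** | 4/7 | 4/7 | **5/7** | 5/7 | 5/7 |
| $\beta^*=3/2$ | **1/3** | **1/2** | 1/2 | 1/2 | 5/8 | **3/4** | 3/4 |

Optimality at $\beta=3/2$ forces suboptimality on the whole interval $(1/2,3/2)$. The fractional method reproduces the oracle row if and only if $b<b_{1/2}=(3-\sqrt5)/2\approx0.382$. In particular, the natural choice $b=1/2$ fails.

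## 4. Proof of Theorem 2.1

In all proofs we use the functions
$$B(\nu)=B(\nu,\theta)=\sum_k(1-w_k)^2\theta_k^2,\qquad Q(\nu)=n\sum_k(1-w_k)\theta_k^2,\qquad D(\nu)=\sum_k\log\big(1+(\nu/k)^p\big).$$
The first two are nonincreasing, and $nB\le Q$. Since $w_k\ge1/2$ for $k\le\nu$, and by comparison with an integral,
$$\lfloor\nu\rfloor/2\le\sum_kw_k(\nu)\le D(\nu)\le\kappa\nu.\tag{4.1}$$
The arguments of this section remain valid if $n$ runs through a subsequence.

### 4.1. What a rate implies for the scale

**Lemma 4.1.** *If $\varepsilon_n$ is a rate at $\theta$, then $\hat\nu_n/n+B(\hat\nu_n,\theta)=O_{P_\theta}(\varepsilon_n^2+1/n)$. In particular, consistency at $\theta\ne0$ implies that $\hat\nu_n\to\infty$ in $P_\theta$-probability.*

*Proof.* Let $M_n\to\infty$, $\delta_n^2=M_n^2(\varepsilon_n^2+1/n)$ and $J=\lceil8n\delta_n^2\rceil$. A draw $\vartheta$ from the posterior can be represented as
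$$\vartheta_k-\theta_k=-(1-w_k)\theta_k+n^{-1/2}\big(w_kZ_k+\sqrt{w_k}\,Z_k'\big),$$
where $w_k=w_k(\hat\nu_n)$ and $Z'$ is a standard normal sequence independent of $(X,\hat\nu_n)$. By assumption $\|\vartheta-\theta\|\le\delta_n$ with probability tending to one.

As in [8, Section 5.3], Anderson's lemma, applied conditionally on $(X,\hat\nu_n)$, gives
$$P(\|\vartheta-\theta\|\le\delta_n,\ \hat\nu_n\ge J)\le P(\chi_J^2\le2n\delta_n^2)\le P(\chi^2_J\le J/4)\to0.$$
Hence $\hat\nu_n<J$ with probability tending to one. On this event the noise term has square norm at most $(2/n)\sum_kw_k(J)(Z_k^2+Z_k'^2)$, which is $O_P(J/n)$ by (4.1). The triangle inequality now gives $\hat\nu_n/n+B(\hat\nu_n)=O_P(\delta_n^2)$.

The first assertion follows because $M_n\to\infty$ was arbitrary. The second follows because $B(\cdot,\theta)$ is positive and nonincreasing if $\theta\ne0$. □

### 4.2. A coupling with monotone likelihood ratio

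Let $K=\lfloor n^{1/p}\rfloor$. Define $\theta''_k=\theta_k'$ for $k\le K$ and $\theta''_k=\theta_k$ for $k>K$. Then
$$n\|\theta''-\theta'\|^2\le\sum_{k>K}k^p(\theta_k-\theta_k')^2\to0,$$
so the total variation distance between $P_{\theta''}$ and $P_{\theta'}$ tends to zero. We may therefore replace $P_{\theta'}$ by $P_{\theta''}$.

Put $X=\theta+Z/\sqrt n$ and $X''=\theta''+Z/\sqrt n$, with the same $Z$, and let $\Delta(\nu)=\ell_n(\nu;X)-\ell_n(\nu;X'')$. Since $w_k'(\nu)=p\nu^{-p-1}k^pw_k^2$,
$$\frac{2\nu^{p+1}}{np}\Delta'(\nu)=\sum_{k\le K}w_k^2k^p(\theta_k^2-\theta_k'^2)+\frac2{\sqrt n}\sum_{k\le K}w_k^2k^p(\theta_k-\theta_k')Z_k.\tag{4.2}$$

By monotone convergence there exist $\delta,\nu_0>0$ and $K_0$ such that
$$\sum_{k\le K_0}w_k(\nu_0)^2k^p\theta_k^2\ge\|\theta'\|_H^2+\delta.$$
For large $n$ the first term on the right of (4.2) is then at least $\delta$, for all $\nu\ge\nu_0$.

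The weights $w_k^2\in[0,1]$ decrease in $k$. By partial summation the second term is bounded in absolute value, for all $\nu$, by
$$S_n=\frac2{\sqrt n}\max_{m\le K}\Big|\sum_{k\le m}k^p(\theta_k-\theta_k')Z_k\Big|.$$
Doob's inequality gives $ES_n^2\le16\sum_{k\le K}(k^p/n)\,k^p(\theta_k-\theta_k')^2$. This tends to zero by dominated convergence, as $k^p/n\le1$ for $k\le K$. Thus, with probability tending to one, $\Delta$ is strictly increasing on $[\nu_0,\infty)$.

### 4.3. Comparison of the two scales

We claim that on this event, for all $t\ge0$,
$$\pi_n(\nu>t\mid X'')\le\pi_n(\nu>t\mid X)+\pi_n(\nu<\nu_0\mid X).\tag{4.3}$$
We may assume that $t\ge\nu_0$ and $\pi_n(\nu<\nu_0\mid X)<1$, since otherwise the right side is at least one.

In case (H), the measure $\pi_n(\cdot\mid X)$ has density proportional to $e^{\Delta}$ relative to $\pi_n(\cdot\mid X'')$. An increasing likelihood ratio implies stochastic ordering, so
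$$\pi_n(\nu>t\mid X'')\le\pi_n(\nu>t\mid X'',\nu\ge\nu_0)\le\pi_n(\nu>t\mid X,\nu\ge\nu_0).$$
The last expression is bounded by the right side of (4.3).

In case (E), suppose that $\hat\nu_n(X'')>\hat\nu_n(X)\ge\nu_0$. Adding the two inequalities that express optimality gives $\Delta(\hat\nu_n(X))\ge\Delta(\hat\nu_n(X''))$, a contradiction. This proves (4.3).

The theorem follows on taking expectations in (4.3), because $P_\theta(\hat\nu_n<\nu_0)\to0$ by Lemma 4.1.

## 5. Proof of Theorem 2.2

### 5.1. The lower bound

Let $e_1=(1,0,0,\ldots)$, which has $\|e_1\|_H=1$ and belongs to every $\Theta_\beta$. Let $m_n$ be a median of $\hat\nu_n$ under $P_{e_1}$, and define
$$N_n=(m_n\vee1)\wedge\bar N.\tag{5.1}$$
Let $\varepsilon_n$ be a rate on $\Theta_\beta$. We treat the three terms of $\rho_n$ in turn.

For $\theta\in\Theta_\beta^{\rm reg}$ Lemma A.1 gives $B(\nu)\gtrsim(1\vee\nu)^{-2\beta}$, and hence $\inf_\nu(\nu/n+B(\nu))\gtrsim n^{-2\beta/(1+2\beta)}$. By Lemma 4.1, $\varepsilon_n^2\gtrsim n^{-2\beta/(1+2\beta)}$ for large $n$. In particular, the term $1/n$ in that lemma can be dropped from now on.

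Applied at $e_1$, the lemma gives $m_n\lesssim n\varepsilon_n^2$, and so
$$N_n/n\lesssim\varepsilon_n^2.\tag{5.2}$$

It remains to exclude that $\varepsilon_n^2/g_\beta(N_n)\to0$ along a subsequence. Suppose that this happens, and restrict $n$ to that subsequence. As $g_\beta$ is bounded, $\varepsilon_n\to0$. The method is therefore consistent at $e_1$, and $m_n\to\infty$. Since $g_\beta(\bar N)\lesssim\bar N^{-p}=\bar N/n$, relation (5.2) forces $N_n<\bar N$ eventually. Hence $N_n=m_n$ eventually.

Theorem 2.1 now shows that $P_{\theta'}(\hat\nu_n\le N_n)\ge1/2-o(1)$ whenever $\|\theta'\|_H<1$. By Lemma 4.1 and the monotonicity of $B$,
$$B(N_n,\theta')=O(\varepsilon_n^2)\qquad\text{for every }\theta'\in\Theta_\beta\text{ with }\|\theta'\|_H<1.\tag{5.3}$$

If $\beta>p/2$, take $\theta_k'=ck^{-1/2-\beta}$ with $c>0$ small. Then $B(N_n,\theta')\gtrsim g_\beta(N_n)$ by Lemma A.1, which contradicts (5.3).

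If $\beta\le p/2$, choose $n_1<n_2<\cdots$ in the subsequence such that $\varepsilon_{n_j}^2N_{n_j}^p\le4^{-j}$ and the integers $K_j=\lceil N_{n_j}\rceil$ satisfy $K_{j+1}\ge2K_j$. Define
$$\theta_k'^2=\begin{cases}2^{-j-1}k^{-1-p},&K_j<k\le2K_j,\ j\ge1,\\0,&\text{otherwise.}\end{cases}$$
Then $\theta'\in\Theta_{p/2}\subset\Theta_\beta$ and $\|\theta'\|_H^2\le1/2$. Because $1-w_k(\nu)\ge1/2$ for $k\ge\nu$,
$$B(N_{n_j},\theta')\ge2^{-j-3}K_j(2K_j)^{-1-p}\gtrsim2^{-j}N_{n_j}^{-p}\ge2^j\varepsilon_{n_j}^2 .$$
This again contradicts (5.3), and proves (i).

### 5.2. Posterior risk for the methods (2.1)

**Lemma 5.1.** *Suppose that $\mu\in\mathcal G$ satisfies*
$$Q(\mu)\le a(\mu)/4+\kappa\mu,\tag{5.4}$$
*and let $\mathcal G_\mu=\{\nu\in\mathcal G:Q(\nu)\le12a(\nu)+36\kappa\mu\}$. Then both methods (2.1) satisfy*
$$R_n(\theta)\lesssim\frac\mu n+\sup_{\nu\in\mathcal G_\mu}B(\nu),$$
*with a constant that depends only on $\alpha$.*

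*Proof.* Put $G=\ell_n+\psi_n$. For both methods $\pi_n(\{\nu\}\mid X)\le\min(1,e^{G(\nu)-G(\mu)})$, so that
$$P_\theta(\hat\nu_n=\nu)\le I(\nu):=E_\theta e^{(G(\nu)-G(\mu))/2}.$$
If $Y\sim N(y,1)$, then
$$Ee^{dY^2/4}=(1-d/2)^{-1/2}e^{dy^2/(4-2d)}\le\begin{cases}e^{d/2+dy^2/2},&0\le d\le1,\\ e^{dy^2/6},&-1\le d\le0.\end{cases}$$
We apply this to the independent variables $\sqrt nX_k$, with $d_k=w_k(\nu)-w_k(\mu)$. Note that $n\sum_kd_k\theta_k^2=Q(\mu)-Q(\nu)$.

First let $\nu>\mu$, so that $\nu\ge2\mu$. Doubling a grid point multiplies the first term of $a$ by at most $2^{1/2-p}<3/4$ and the second by $1/2$. Hence $\psi_n(\nu)-\psi_n(\mu)\le-a(\mu)/4-2\kappa\nu$. Using $D(\nu)\ge D(\mu)$, (4.1) and (5.4), we find
$$\log I(\nu)\le-\frac{a(\mu)}8-\kappa\nu+\frac{\kappa\nu}2+\frac{Q(\mu)}2\le-\frac{\kappa\nu}4 .$$
Thus $\sum_\nu I(\nu)<\infty$. Consequently $G(\nu)\to-\infty$ almost surely along the grid, and the maximizer in (E) exists. It also follows that $E_\theta\hat\nu_n\lesssim\mu$.

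Next let $\nu<\mu$. Using $D(\mu)-D(\nu)\le\kappa\mu$, (5.4) and $a(\mu)\le a(\nu)$, we find
$$\log I(\nu)\le\frac{a(\nu)+4\kappa\mu}2+\frac{\kappa\mu}4+\frac{Q(\mu)-Q(\nu)}6\le a(\nu)+3\kappa\mu-\frac{Q(\nu)}6 .$$
If $\nu\notin\mathcal G_\mu$, this is at most $-Q(\nu)/12$, and so $nB(\nu)I(\nu)\le Q(\nu)e^{-Q(\nu)/12}\le12$.

There are at most $\mu$ grid points below $\mu$. Furthermore, $\mu\in\mathcal G_\mu$ and $B(\nu)\le B(\mu)$ for $\nu\ge\mu$. Therefore $E_\theta B(\hat\nu_n)\le\sup_{\mathcal G_\mu}B+12\mu/n$. Lemma A.3 completes the proof. □

### 5.3. The upper bound

Let $\theta_k^2\le C^2k^{-1-2\beta}$. Put $m=N$ if $\beta>p/2$, and $m=n^{1/(1+2\beta)}\ge N$ if $\beta\le p/2$. For $M\ge1$ choose a grid point $\mu\in[Mm,2Mm]$. Lemma A.1 gives the following bounds, with constants that do not depend on $M$.

- If $\beta>p/2$, then $Q(\mu)\lesssim n\mu^{-p}$, whereas $a(\mu)\ge n\mu^{-p}\sqrt{1+\log_2M}$.
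- If $\beta=p/2$, then $Q(\mu)\lesssim n\mu^{-p}\log(2eMn)$, whereas $a(\mu)\ge n\mu^{-p}M^{p-1}\log n$.
- If $\beta<p/2$, then $Q(\mu)\lesssim n\mu^{-2\beta}\le M^{-1-2\beta}\mu$.

In each case (5.4) holds for a sufficiently large $M=M(\alpha,\beta,C)$, and then $\mu/n\lesssim\rho_n(\beta,N)$.

It remains to bound $B$ on $\mathcal G_\mu$. For $\beta\ge p/2$ we have $B(\nu)\le B(N)\lesssim g_\beta(N)$ on the whole grid. For $\beta<p/2$ and $\nu\in\mathcal G_\mu$ we have $B(\nu)\le Q(\nu)/n\lesssim(a(N)+\mu)/n$. With $u=\bar N/N$, Young's inequality gives $u\log n\le u^p+(\log n)^{p/(p-1)}$, and hence
$$\frac{a(N)}n=N^{-p}+\bar N^{-p}u\log n\le2N^{-p}+n^{-p/(1+p)}(\log n)^{p/(p-1)}.$$
The last term is $O(n^{-2\beta/(1+2\beta)})$, because $2\beta<p$. Lemma 5.1 now gives (ii).

## 6. Proof of Theorem 2.3

### 6.1. The inclusions

If $\mathcal A^{\rm reg}\subset(0,p/2]$, both inclusions hold with $\beta^*=p/2$. Suppose instead that $\mathcal A^{\rm reg}$ contains a point $\beta^*>p/2$.

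If $\beta^*\ge p$ and $\theta\in\Theta_{\beta^*}^{\rm reg}$, then $\inf_\nu(\nu/n+B(\nu))$ is of larger order than $n^{-2\beta^*/(1+2\beta^*)}$, by Lemma A.1. For $\beta^*=p$ the excess is a power of $\log n$. This contradicts Lemma 4.1, so $\beta^*<p$.

The set $\Theta^{\rm reg}_{\beta^*}\subset H$ contains elements of arbitrarily large norm. At each of them the method is consistent, and $\hat\nu_n=O_P(n^{1/(1+2\beta^*)})$ by Lemma 4.1. Theorem 2.1 therefore gives
$$\hat\nu_n=O_{P_{\theta'}}\big(n^{1/(1+2\beta^*)}\big)\qquad\text{for every }\theta'\in H.\tag{6.1}$$
If $p/2<\beta<\beta^*$ and $\theta'\in\Theta_\beta^{\rm reg}$, it follows that $1/B(\hat\nu_n,\theta')=O_P(n^{2\beta/(1+2\beta^*)})$. By Lemma 4.1, $\beta\notin\mathcal A^{\rm reg}$. This argument applies to any point of $\mathcal A^{\rm reg}$ above $p/2$, so $\beta^*$ is the only one.

Finally, (6.1) with $\theta'=e_1$ shows that the sequence (5.1) satisfies $N_n\lesssim n^{1/(1+2\beta^*)}$. If $\beta\in\mathcal A$ and $\beta\le p/2$, Section 5.1 gives
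$$n^{-2\beta/(1+2\beta)}\gtrsim N_n^{-p}\gtrsim n^{-p/(1+2\beta^*)}.$$
This is equivalent to $\beta\le p/(4(\beta^*-\alpha))$.

### 6.2. Equality

Let $N=n^{1/(1+2\beta^*)}$. Theorem 2.2(ii) shows that $\mathcal A$ contains $\beta^*$ and $(0,p/(4(\beta^*-\alpha))]$.

Next let $\beta\le p/2$ and $\theta\in\Theta_\beta^{\rm reg}$, and take $m=n^{1/(1+2\beta)}$ and $\mu$ as in Section 5.3. Consider grid points $\nu\le\delta m$, for some $\delta\in(0,1)$. If $\beta<p/2$, then $Q(\nu)\gtrsim n\nu^{-2\beta}$, and
$$\frac{a(\nu)+\mu}{Q(\nu)}\lesssim N^{2\beta-p}\sqrt{\log n}+n^{-\frac{p-1}{p+1}}\big(1\vee m^{2\beta-1}\big)\log n+\delta^{2\beta}=o(1)+\delta^{2\beta}.$$
If $\beta=p/2$, then $Q(\nu)\gtrsim n\nu^{-p}\log n$, because $N$ is a positive power of $n$, and
$$\frac{a(\nu)+\mu}{Q(\nu)}\lesssim(\log n)^{-1/2}+\delta^{p-1}+\delta^p.$$
In both cases $\mathcal G_\mu\subset(\delta m,\infty)$ for small $\delta$ and large $n$. Lemmas 5.1 and A.1 then give $R_n(\theta)\lesssim m/n+m^{-2\beta}$. Hence $(0,p/2]\subset\mathcal A^{\rm reg}$.

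For $\beta^*>p/2$ equality now follows from Section 6.1. For $\beta^*=p/2$ it follows from Lemma 4.1, since then $\hat\nu_n\ge\bar N$.

## 7. Proof of Theorem 2.4

Put $r_n=n\varepsilon_n^2$, which equals $n^{1/(1+p)}$ or $(n\log n)^{1/(1+p)}$ in the two cases. Let $U_n=\{\vartheta:\|\vartheta-\theta\|\le m\varepsilon_n\}$. We derive incompatible bounds on the prior mass of $U_n$.

For $\nu\ge r_n$ we have $D(\nu)\gtrsim r_n$, by (4.1). For $\nu\le r_n$ we have $Q(\nu)\ge Q(r_n)\gtrsim r_n$. In the first case this follows by retaining one nonzero coordinate of $\theta$, and in the second from Lemma A.1. Thus $\inf_\nu(D(\nu)+Q(\nu))\ge4cr_n$ for large $n$, where $c>0$ depends only on $\alpha$ and $\theta$. For every $\tau$, with $\nu=(n\tau^2)^{1/p}$,
$$\Pi_\tau(U_n)\le e^{m^2r_n/2}\int e^{-n\|\vartheta-\theta\|^2/2}\,d\Pi_\tau(\vartheta)=e^{(m^2r_n-D(\nu)-Q(\nu))/2}.$$
Hence, if $m^2\le2c$, then for large $n$
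$$-\log\Pi(U_n)\ge cr_n.\tag{7.1}$$

Now suppose that $E_\theta\Pi(U_n\mid X)\ge2q>0$ for all large $n$, so that in particular $\Pi(U_n)>0$. We use the standard bound on a posterior probability by a ratio of prior masses (cf. [1]), and iterate it over sample sizes.

Let $n$ be even, and let $\Lambda_\vartheta=\exp(\sqrt n\langle\vartheta-\theta,Z\rangle-n\|\vartheta-\theta\|^2/2)$ be the likelihood ratio of $\vartheta$ relative to $\theta$. On $U_{n/2}$ we have $n\|\vartheta-\theta\|^2\le2m^2r_{n/2}$. By Jensen's inequality,
$$\int\Lambda_\vartheta\,d\Pi(\vartheta)\ge\Pi(U_{n/2})\exp\big(W_n-m^2r_{n/2}\big),$$
where $W_n$ has mean zero and variance at most $2m^2r_{n/2}$. By Chebyshev's inequality $W_n\ge-m^2r_{n/2}$ with probability tending to one. Since $E_\theta\Lambda_\vartheta=1$, it follows that
$$2q\le o(1)+e^{2m^2r_{n/2}}\frac{\Pi(U_n)}{\Pi(U_{n/2})}.$$

The prior does not depend on $n$, so we can iterate this inequality along $n=2^j$. As $r_{n/2}\le2^{-1/(1+p)}r_n$, we obtain
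$$-\log\Pi(U_n)\le O(\log n)+\frac{2m^2r_n}{2^{1/(1+p)}-1}.$$
This contradicts (7.1) if $m$ is small enough in terms of $c$ and $p$.

## 8. Proof of Theorem 2.5

Put $y_k=(\nu/k)^p$ and $u_k=1/((1+y_k)(1+by_k))$. Then
$$(1-w_k)^2\le u_k\le(1-w_k)^2/b,\qquad (1-b)(1-u_k)=w_k(\nu)-b\,w_k(b^{1/p}\nu).$$
The sequence $1-u_k$ is nonincreasing in $k$, with sum at most $2\kappa\nu$. A Gaussian integration gives
$$2f_n(\nu)=(1-b)\sum_k(1-u_k)nX_k^2-\sum_k\log\frac{1+y_k}{1+by_k},$$
which is almost surely continuous in $\nu$.

If $\phi\ge0$ is bounded, decreasing and integrable, then $|\sum_k\phi(k/\nu)-\nu\int_0^\infty\phi|\le\sup\phi$. Hence, uniformly in $\nu$,
$$\sum_kw_k(\nu)=\frac{\kappa\nu}p+O(1),\qquad\sum_k\log\frac{1+y_k}{1+by_k}=\kappa(1-b^{1/p})\nu+O(1).$$
Write $U(\nu)=n\sum_ku_k\theta_k^2$ and $S(\nu)=\sum_k(1-u_k)(Z_k^2-1)$. Up to a term that does not depend on $\nu$, the function $-2f_n$ equals
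$$F(\nu)=(1-b)\Big(U(\nu)+2\sqrt n\sum_ku_k\theta_kZ_k-S(\nu)\Big)+c_b\nu+O(1),\tag{8.1}$$
where the remainder is deterministic and
$$c_b=\frac\kappa p\Big(p(1-b^{1/p})-1+b^{1+1/p}\Big).$$
As a function of $v=b^{1/p}$, the expression in brackets is strictly convex, positive at $0$, and zero at $1$ with derivative $1$ there. Thus $b_\alpha$ is well defined, and $c_b>0$ if and only if $b<b_\alpha$.

**The case $b<b_\alpha$.** Let $T(\nu)=(1-b)U(\nu)+c_b\nu$. Apply Lemma A.2 with $v_k=1-u_k$ and $\delta=c_b/(4\kappa)$. This gives a variable $\zeta$, with mean bounded in terms of $\alpha$ and $b$, such that
$$|F(\nu)-T(\nu)|\le T(\nu)/2+\zeta\qquad\text{for all }\nu\ge0.$$
Hence $F(\nu)\to\infty$ as $\nu\to\infty$, its minimum is attained, and $T(\hat\nu_n)\le3\inf_\nu T(\nu)+4\zeta$. Since $T(\nu)\asymp nB(\nu)+\nu$, Lemma A.3 yields
$$R_n(\theta)\lesssim\inf_\nu\big(B(\nu)+\nu/n\big)+1/n.$$
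The posterior risk at a fixed $\nu$ is at least $B(\nu)+\lfloor\nu\rfloor/(2n)$, by (4.1). This proves the oracle inequality.

**The case $b\ge b_\alpha$.** Now $c_b\le0$. Since $U\le n\|\theta\|^2$, relation (8.1) and Lemma A.2 show that $F+(1-b)S$ is almost surely bounded above. It suffices to prove that $\sup_{\nu\in\mathbb N}S(\nu)=\infty$ almost surely.

The weights in $S(\nu)$ lie in $[0,1]$, and their sum of squares tends to infinity with $\nu$. By Lyapunov's central limit theorem $P(S(\nu)>x)\to1/2$ for every $x$. The supremum is therefore infinite with probability at least $1/2$. This is a tail event, because the weights are bounded, so its probability is one.

## Appendix

**Lemma A.1.** *For $r\in\{1,2\}$ and $\beta>0$, uniformly in $\nu\ge1$,*
$$\sum_k(1-w_k(\nu))^rk^{-1-2\beta}\asymp\begin{cases}\nu^{-2\beta},&2\beta<rp,\\ \nu^{-rp}\log(e\nu),&2\beta=rp,\\ \nu^{-rp},&2\beta>rp.\end{cases}$$

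*Proof.* We have $1-w_k\asymp\min(1,(k/\nu)^p)$. The series is therefore of the order $\nu^{-rp}\sum_{k\le\nu}k^{rp-1-2\beta}+\nu^{-2\beta}$. □

**Lemma A.2.** *Let $\delta>0$ and $\theta\in\ell^2$. There are nonnegative variables $\eta_\delta$ and $\xi$, with $E\eta_\delta<\infty$ depending only on $\delta$ and $E\xi\le8$, such that almost surely, for all nonincreasing summable sequences $v_k\in[0,1]$,*
$$\Big|\sum_kv_k(Z_k^2-1)\Big|\le\delta\sum_kv_k+\eta_\delta,\qquad 
2\sqrt n\,\Big|\sum_k(1-v_k)\theta_kZ_k\Big|\le\frac n2\sum_k(1-v_k)\theta_k^2+\xi .$$

*Proof.* We have $v_k=\int_0^11\{k\le m(t)\}\,dt$, where $m(t)=\#\{k:v_k>t\}$. It therefore suffices to treat the sequences $v_k=1\{k\le m\}$, for $m\ge0$. Define
$$\eta_\delta=\sup_m\Big(\Big|\sum_{k\le m}(Z_k^2-1)\Big|-\delta m\Big),\qquad 
\xi=\sup_m\Big(2\sqrt n\,\Big|\sum_{k>m}\theta_kZ_k\Big|-\frac n2\sum_{k>m}\theta_k^2\Big).$$
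Bernstein's inequality gives $P(\eta_\delta>x)\le\sum_{m\ge1}2e^{-c_\delta(\delta m+x)}$ for some $c_\delta>0$, so $E\eta_\delta<\infty$.

The variables $\sqrt n\sum_{k>m}\theta_kZ_k$ are jointly distributed as a Brownian motion $W$ at the times $n\sum_{k>m}\theta_k^2$. Hence $P(\xi>x)\le P(\sup_t(2|W_t|-t/2)>x)\le2e^{-x/4}$. □

**Lemma A.3.** *For any, possibly randomized, choice $\hat\nu_n$ of the scale, $R_n(\theta)\lesssim E_\theta B(\hat\nu_n)+(E_\theta\hat\nu_n+1)/n$.*

*Proof.* By (4.1) and Lemma A.2, simultaneously for all $\nu$,
$$\int\|\vartheta-\theta\|^2\,\Pi_\nu(d\vartheta\mid X)\le2B(\nu)+\frac2n\sum_kw_kZ_k^2+\frac1n\sum_kw_k\le2B(\nu)+\frac{5\kappa\nu+2\eta_1}n .$$
Substitute $\nu=\hat\nu_n$ and take expectations. □
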